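\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gO}{\mathcal{O}}
\DeclareMathOperator{\Agg}{Agg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{One Recursion Suffices: A Short Convergence Proof for\\
Byzantine-robust Delayed Momentum Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

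\begin{abstract}
The optimizer \algname{DeMoA} of Otsuka, Takezawa, and Yamada tolerates Byzantine clients even when only a few clients take part in each round.
Its convergence proof combines four recursions through a Lyapunov function with three unknown coefficients.
We give a proof with one recursion and no Lyapunov function.
The idea is to measure the errors of all honest clients together, in a quadratic form read off from the definition of a robust aggregator.
The usual single-client argument for momentum then applies directly.
We keep the original assumptions, stepsize, momentum, and range of Byzantine ratios, and obtain explicit constants.
Our bound retains two initialization terms that occur in the original derivation but are missing from the printed theorem.
We show that both are necessary if the constants are to be absolute.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server trains a model from updates sent by many clients, some of which may be Byzantine and send arbitrary vectors.
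When every client reports in every round, robust aggregation of local momenta is a provable defense \citep{khj21,khj22,farhadkhani22,allouah23}.
Client sampling complicates this defense, because a sample need not have an honest majority.

\citet{otsuka25} resolve the difficulty with \algname{DeMoA}, which stores a decaying momentum for every absent client and always aggregates all $n$ momenta.
Their Theorem~3.1 gives an $\gO(1/\sqrt{pT})$ rate at participation rate $p$, up to an error floor that does not depend on $p$.
The proof splits the dispersion of the honest momenta into three parts and derives a recursion for each.
A fourth recursion controls the error of their mean.
The estimates are then joined by solving for the coefficients of a Lyapunov function.

\textbf{Our Contributions.} We show that this splitting can be avoided altogether.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=1pt]
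\item We treat mean error and dispersion as a single convex quadratic form. One use of convexity gives a recursion for it, and summing that recursion proves the convergence theorem (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:proof}, and it uses no lemma from earlier work.
\item We show that the printed rate needs a correction when it is read with absolute constants. The two terms it omits are attained on a quadratic (Proposition~\ref{prop:necessary}). It holds as printed once the constant may depend on the ratio of the initial noise to the initial gap (Corollary~\ref{cor:printed}).
\item The same recursion gives the printed rate with absolute constants if the special first round is dropped and the stepsize is retuned (Corollary~\ref{cor:cold}).
\end{itemize}

\section{Preliminary}\label{sec:prelim}

\textbf{Notations.}
We use the setting of \citet{otsuka25}.
Among $n$ clients, those in $\gG$ are honest, $G\coloneqq|\gG|$, and $\delta\coloneqq(n-G)/n<1/2$.
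We take $G\ge2$, as Definition~\ref{def:agg} requires.
For a family $\bm u=(\bm u_i)_{i\in\gG}$ of vectors in $\R^d$, we write $\bar{\bm u}$ for its mean.
For $\bm v\in\R^d$, we write $\bm v\bm 1$ for the family whose entries all equal $\bm v$.
Sums over $i$ and $j$ range over $\gG$.

\textbf{Problem Definition.}
Client $i$ has the loss $f_i(\bm x)=\E_{\xi\sim\mathcal D_i}f_i(\bm x;\xi)$.
The goal is an approximate stationary point of $f\coloneqq\frac1G\sum_i f_i$.

\textbf{Assumptions.} The following hold for all $\bm x,\bm y\in\R^d$ and $i\in\gG$.

\begin{assumption}[Smoothness]\label{as:smooth}
For some $L>0$, $\|\nabla f(\bm x)-\nabla f(\bm y)\|\le L\|\bm x-\bm y\|$, and $f$ has a minimum value $f^*$. We set $F^0\coloneqq f(\bm x^0)-f^*$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\E_\xi\nabla f_i(\bm x;\xi)=\nabla f_i(\bm x)$ and $\E_\xi\|\nabla f_i(\bm x;\xi)-\nabla f_i(\bm x)\|^2\le\sigma^2$.
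\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:hetero}
The vectors $\bm h_i(\bm x)\coloneqq\nabla f_i(\bm x)-\nabla f(\bm x)$ satisfy
\[
\frac1G\sum_i\|\bm h_i(\bm x)\|^2\le\zeta^2+B^2\|\nabla f(\bm x)\|^2 .
\]
\end{assumption}

\subsection{Background: Robust Aggregation}

\begin{definition}[$(\delta,c)$-Robust Aggregator; \citealp{khj21,gorbunov23}]\label{def:agg}
A rule $\Agg$ is $(\delta,c)$-robust if, for square-integrable honest inputs $(\bm u_i)_{i\in\gG}$ and arbitrary other inputs,
\[
\E\|\Agg(\bm u_1,\dots,\bm u_n)-\bar{\bm u}\|^2\le\frac{c\delta}{G(G-1)}\sum_{i,j}\E\|\bm u_i-\bm u_j\|^2 .
\]
\end{definition}

\subsection{Background: DeMoA}

Let $r_i^t\sim\mathrm{Ber}(p_t)$ indicate that client $i$ is sampled in round $t$, and let $\xi_i^t\sim\mathcal D_i$.
For honest clients, these variables are independent of each other and of the history $\gF_{t-1}$ of the first $t-1$ rounds.
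Starting from $\bm m_i^0=0$, \algname{DeMoA} computes
\begin{equation}\label{eq:demoa}
\begin{aligned}
\bm m_i^t&=(1-\alpha_tp_t)\,\bm m_i^{t-1}+\alpha_t\,r_i^t\,\nabla f_i(\bm x^{t-1};\xi_i^t)\qquad(i\in\gG),\\
\bm m^t&=\Agg(\bm m_1^t,\dots,\bm m_n^t),\qquad \bm x^t=\bm x^{t-1}-\eta\,\bm m^t .
\end{aligned}
\end{equation}
When $r_i^t=0$, the server performs the first update on its stored copy.
The vectors $\bm m_i^t$ with $i\notin\gG$ are arbitrary.

\section{Proposed Analysis}

\subsection{Main Idea: Let the Aggregator Choose the Norm}

The server's error has two sources: the mean of the honest inputs may be wrong, and the aggregator may miss that mean.
Definition~\ref{def:agg} bounds the second source, so we measure a family $\bm u$ by
\begin{equation}\label{eq:Q}
Q(\bm u)\coloneqq\|\bar{\bm u}\|^2+\frac{c\delta}{G(G-1)}\sum_{i,j}\|\bm u_i-\bm u_j\|^2
=\|\bar{\bm u}\|^2+\frac{2c\delta}{G-1}\sum_i\|\bm u_i-\bar{\bm u}\|^2 .
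\end{equation}
This is a positive semidefinite quadratic form, and hence convex.
The only error that we track is
\[
E_t\coloneqq\E\,Q(\bm e^t),\qquad\text{where }\bm e_i^t\coloneqq\bm m_i^t-\nabla f(\bm x^{t-1}).
\]

\textbf{Why this works.}
Each momentum is compared with the \emph{global} gradient.
A move of the model therefore shifts all entries of $\bm e^t$ equally, and only the first term of $Q$ sees it.
Heterogeneity has mean zero across clients, and only the second term sees it.
Client sampling adds independent centered noise, whose cost in $Q$ can be computed exactly.
One inequality handles all three effects, and the delays of the clients never appear.

\subsection{Theoretical Analysis}

\subsubsection{Main Result}

We abbreviate
\[
\omega^2\coloneqq\sigma^2+(1-p)\zeta^2,\quad
V\coloneqq\frac{\omega^2}{G}+c\delta\sigma^2,\quad
\sigma_0^2\coloneqq\frac{\sigma^2}{G}+c\delta\sigma^2,\quad
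R\coloneqq LF^0+\sigma_0^2+c\delta\zeta^2 .
\]
Here $V$ measures the noise of a sampled round, and $\sigma_0^2$ that of the first round, in which all clients take part.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:hetero} hold, let $\Agg$ be $(\delta,c)$-robust with $60c\delta B^2<1$, and fix $p\in(0,1]$ and $T\ge1$. Set
\begin{gather*}
\Gamma\coloneqq\frac{(1-p)\bigl(20(1+B^2)+60c\delta G\bigr)}{G(1-60c\delta B^2)},\qquad
\bar\Gamma\coloneqq\max\{1,\Gamma\},\qquad
\eta\coloneqq\min\Biggl\{\frac{p}{\sqrt{90}L\bar\Gamma},\ \frac1L\sqrt{\frac{pR'}{V'T}}\Biggr\},\\
R'\coloneqq8LF^0+\frac{20\sigma^2/G+24c\delta(2\sigma^2+\zeta^2)}{\sqrt{90}},\qquad
V'\coloneqq\frac{20\omega^2}{G}+60c\delta\sigma^2,
\end{gather*}
where the second entry of the minimum is $+\infty$ if $V'=0$.
Run \algname{DeMoA} with $\alpha_1=p_1=1$, and with $p_t=p$ and $\alpha_t=\alpha\coloneqq\sqrt{90}L\eta/p\le1$ for $t\ge2$. Then
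\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm x^t)\|^2
\le25\,c\delta\zeta^2+55\sqrt{\frac{RV}{pT}}+\frac{25\,\bar\Gamma\,(LF^0+\sigma_0^2)}{pT}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}.
The parameters are exactly those of \citet[Theorem~3.1]{otsuka25}, and their condition $60c\delta(B^2+\alpha(1-p))<1$ implies ours.

\subsubsection{Discussion}

The statements below are proved in Appendix~\ref{app:init}. Theorem~\ref{thm:main} does not depend on them.

\textbf{Comparison to the printed rate.}
The rate displayed in the original theorem is $\gO(\Psi_T)$, where
\[
\Psi_T\coloneqq c\delta\zeta^2+\sqrt{\frac{\bigl(LF^0+c\delta(\sigma^2+\zeta^2)\bigr)\omega^2}{pGT}}+\sqrt{\frac{c\delta\sigma^2R}{pT}}+\frac{\bar\Gamma LF^0}{pT}.
\]
Since $RV=\bigl(LF^0+c\delta(\sigma^2+\zeta^2)\bigr)\omega^2/G+c\delta\sigma^2R+\sigma^2\omega^2/G^2$, the right side of \eqref{eq:main} is at most
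\begin{equation}\label{eq:extra}
55\Bigl(\Psi_T+\frac{\sigma\omega}{G\sqrt{pT}}+\frac{\bar\Gamma\sigma_0^2}{pT}\Bigr).
\end{equation}
Both additional terms are present in the first $\gO(\cdot)$ expression of the last display of the original proof, and are dropped afterwards.
Thus \eqref{eq:main} is at least as strong as the bound derived there.
It also yields the printed form.

\begin{corollary}[The Printed Rate]\label{cor:printed}
The right side of \eqref{eq:main} is $\gO(\Psi_T)$ in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt,itemsep=0pt]
\item $F^0>0$, with a constant of order $1+\sigma_0^2/(LF^0)$, uniformly in $p$, $T$, $\zeta$, and $B$;
\item $\delta>0$, $c\ge1$, and $pT\ge\bar\Gamma^2$, with an absolute constant.
\end{enumerate}
\end{corollary}

\textbf{The initialization terms are necessary.}
With an absolute constant and no further condition, the printed rate is false.
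On the following instance $\Psi_T$ vanishes, while \eqref{eq:main} is tight up to a constant.

\begin{proposition}\label{prop:necessary}
Let $d=1$, $\delta=0$, $x^0=0$, and $f_i(x;\xi)=x^2/2+\xi x$ with $\xi$ uniform on $\{\pm\sigma\}$, $\sigma>0$.
The assumptions hold with $L=1$, $\zeta=0$, and any $B\ge0$, and $\Psi_T=0$.
With the parameters of Theorem~\ref{thm:main}, if $T\ge2$ and $pT\ge\bar\Gamma$, then
\[
\frac1T\sum_{t=0}^{T-1}\E|f'(x^t)|^2=\Omega\Bigl(\frac{\sigma\omega}{G\sqrt{pT}}+\frac{\bar\Gamma\sigma_0^2}{pT}\Bigr)
\]
with an absolute constant.
\end{proposition}

By continuity in $x^0$, excluding the case $F^0=0$ does not restore an absolute constant.

\textbf{An ordinary first round removes them.}
The two terms arise because the choice $\alpha_1=1$ gives full weight to one noisy gradient.
If the first round is treated like every other round, the printed rate holds in all regimes, and no round needs full participation.

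\begin{corollary}[Convergence without a Full Round]\label{cor:cold}
Under the hypotheses of Theorem~\ref{thm:main}, use instead $p_t=p$ and $\alpha_t=\alpha\coloneqq\min\{1/\bar\Gamma,\sqrt{LF^0/(pTV)}\}$ for all $t\ge1$ (with $\alpha=1/\bar\Gamma$ if $V=0$), and $\eta=\alpha p/(\sqrt{90}L)$.
Then, with absolute constants,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm x^t)\|^2
=\gO\Biggl(c\delta\zeta^2+\sqrt{\frac{LF^0V}{pT}}+\frac{\bar\Gamma LF^0}{pT}\Biggr)=\gO(\Psi_T).
\]
\end{corollary}

\section{Related Work}

\textbf{Robust momentum with full participation.}
The analyses of \citet{khj21,khj22}, \citet{farhadkhani22}, and \citet{allouah23} bound the dispersion of the momenta and the error of their mean in separate lemmas.
The last two start the momentum at zero, which is the initialization we borrow in Corollary~\ref{cor:cold}.
\citet{ruan26} cover $(\zeta,B)$-heterogeneity with uniformly bounded variance.
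Their result does not apply to \eqref{eq:demoa}, where the variance caused by sampling grows with $\|\nabla f_i\|^2$.
\citet{gaucher26} reduce robust aggregation of exact local gradients to an inexact gradient oracle, which gives a short analysis when there is no noise or sampling.

\textbf{Partial participation and compression.}
The algorithm, its parameters, and the theorem are due to \citet{otsuka25}, and we know of no proof other than theirs.
We reuse their way of writing the update with indicators $r_i^t$, and their computation of its variance.
The closest other argument is that of \citet{gupta25}, who study robust momentum with sparsified exact gradients, where the noise also grows with the gradient.
Their Lyapunov function, like that of \citet{otsuka25}, contains a weighted sum of mean error and dispersion, so adding these two quantities is not new.
What we add is to regard the sum as one convex function of the error family before making any estimate.
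Neither part then needs a recursion of its own.

\textbf{Moving averages and descent.}
Our recursion is the standard tracking estimate for a moving average \citep{wang17,ghadimi20}, with $Q$ in place of the squared Euclidean norm.
Our descent inequality keeps the squared step length, as in \citet{li21}.
\citet{liu24} already use that inequality for robust momentum.
They compare each momentum with its local gradient and assume that every $f_i$ is smooth, whereas here only $f$ is smooth.

\section{Conclusion}

Measured in the quadratic form supplied by the aggregator, the honest momenta of \algname{DeMoA} behave like a single moving average.
One recursion and one descent inequality then prove the convergence theorem, with explicit constants and the correct dependence on the first round.
The argument uses client sampling only through the mean, variance, and independence of the updates, so it may also be useful for other unbiased estimators.

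\begin{thebibliography}{99}

\bibitem[Allouah et~al.(2023)]{allouah23}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity.
In \emph{AISTATS}, 2023.

\bibitem[Farhadkhani et~al.(2022)]{farhadkhani22}
S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Byzantine machine learning made easy by resilient averaging of momentums.
In \emph{ICML}, 2022.

\bibitem[Gaucher et~al.(2026)]{gaucher26}
R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx.
From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity.
arXiv:2602.03329, 2026.

\bibitem[Ghadimi et~al.(2020)]{ghadimi20}
S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang.
A single timescale stochastic approximation method for nested stochastic optimization.
\emph{SIAM Journal on Optimization}, 30(1), 2020.

\bibitem[Gorbunov et~al.(2023)]{gorbunov23}
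E.~Gorbunov, S.~Horv\'ath, P.~Richt\'arik, and G.~Gidel.
Variance reduction is an antidote to Byzantines: Better rates, weaker assumptions and communication compression as a cherry on the top.
In \emph{ICLR}, 2023.

\bibitem[Gupta et~al.(2025)]{gupta25}
D.~Gupta, A.~Honsell, C.~Xu, N.~Gupta, and G.~Neglia.
Reconciling communication compression and Byzantine-robustness in distributed learning.
arXiv:2508.17129, 2025.

\bibitem[Karimireddy et~al.(2021)]{khj21}
S.~P. Karimireddy, L.~He, and M.~Jaggi.
Learning from history for Byzantine robust optimization.
In \emph{ICML}, 2021.

\bibitem[Karimireddy et~al.(2022)]{khj22}
S.~P. Karimireddy, L.~He, and M.~Jaggi.
Byzantine-robust learning on heterogeneous datasets via bucketing.
In \emph{ICLR}, 2022.

\bibitem[Li et~al.(2021)]{li21}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
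In \emph{ICML}, 2021.

\bibitem[Liu et~al.(2024)]{liu24}
C.~Liu, Y.~Li, Y.~Yi, and K.~H. Johansson.
Byzantine-robust and communication-efficient distributed learning via compressed momentum filtering.
arXiv:2409.08640, 2024.

\bibitem[Otsuka et~al.(2025)]{otsuka25}
K.~Otsuka, Y.~Takezawa, and M.~Yamada.
Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation.
arXiv:2509.02970, 2025. We refer to the ICML 2026 version.

\bibitem[Ruan et~al.(2026)]{ruan26}
B.~Ruan, X.~Wang, and Y.-F. Liu.
Byzantine-robust distributed SGD: A unified analysis and tight error bounds.
arXiv:2604.10179, 2026.

\bibitem[Wang et~al.(2017)]{wang17}
M.~Wang, E.~X. Fang, and H.~Liu.
Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions.
\emph{Mathematical Programming}, 161, 2017.

\end{thebibliography}

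\appendix

\section{Analysis of DeMoA}\label{app:proof}

Write $\beta\coloneqq\alpha p$, $g_t\coloneqq\E\|\nabla f(\bm x^{t-1})\|^2$, and $M_t\coloneqq\E\|\bm m^t\|^2$.
All second moments are finite, by induction on $t$ from the assumptions and Definition~\ref{def:agg}.
If $\eta=0$, then $F^0=0$ and every iterate is a minimizer, so we assume $\eta>0$.
Until the last step, we use only the following properties of the parameters:
\begin{equation}\label{eq:params}
0<\alpha\le1/\bar\Gamma,\qquad L\eta=\beta/\sqrt{90},\qquad 60c\delta B^2<1 .
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
$\displaystyle\sum_{t=1}^T\Bigl(g_t+\frac{M_t}{2}\Bigr)\le\frac{2F^0}{\eta}+2\sum_{t=1}^TE_t$.
\end{lemma}

\begin{proof}
Smoothness and the identity $-2\langle\bm a,\bm b\rangle=\|\bm a-\bm b\|^2-\|\bm a\|^2-\|\bm b\|^2$ give
\[
\frac2\eta\bigl(f(\bm x^t)-f(\bm x^{t-1})\bigr)
\le\|\bm m^t-\nabla f(\bm x^{t-1})\|^2-\|\nabla f(\bm x^{t-1})\|^2-(1-L\eta)\|\bm m^t\|^2 .
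\]
Let $\bar{\bm m}^t$ be the mean of the honest momenta.
Since $\bm m_i^t-\bm m_j^t=\bm e_i^t-\bm e_j^t$, Definition~\ref{def:agg} gives
\[
\E\|\bm m^t-\nabla f(\bm x^{t-1})\|^2\le2\,\E\|\bar{\bm e}^t\|^2+2\,\E\|\bm m^t-\bar{\bm m}^t\|^2\le2E_t .
\]
Take expectations in the first inequality, sum over $t$, and use $L\eta\le1/2$.
\end{proof}

\subsection{Error Analysis}

We need two values of $Q$.
First, $\bm h(\bm x)$ has mean zero and $G/(G-1)\le2$, so the second form of \eqref{eq:Q} gives
\begin{equation}\label{eq:bias}
Q\bigl(\bm h(\bm x)+\bm v\bm 1\bigr)\le\|\bm v\|^2+4c\delta\bigl(\zeta^2+B^2\|\nabla f(\bm x)\|^2\bigr).
\end{equation}
Second, let $\bm u$ be fixed and let the $\bm z_i$ be independent and centered.
All cross terms in the first form of \eqref{eq:Q} then have mean zero, so
\begin{equation}\label{eq:noise}
\E\,Q(\bm u+\bm z)=Q(\bm u)+\nu\cdot\frac1G\sum_i\E\|\bm z_i\|^2,\qquad\nu\coloneqq\frac1G+2c\delta .
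\end{equation}

\begin{lemma}[Error Recursion]\label{lem:rec}
We have $E_1\le4c\delta\zeta^2+\frac2{15}LF^0+2\sigma_0^2$, and for $t\ge2$,
\begin{equation}\label{eq:rec}
E_t\le(1-\beta)E_{t-1}+\beta\Bigl(\frac{M_{t-1}}{90}+\frac{g_t}{10}+6c\delta\zeta^2+2\alpha V\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $t\ge2$ and $\bm x=\bm x^{t-1}$. Subtracting $\nabla f(\bm x)$ from the momentum update gives
\[
\bm e^t=(1-\beta)\,\bm e^{t-1}+\beta\bigl(\bm h(\bm x)+\bm v\bm 1\bigr)+\alpha\bm z,
\]
where
\[
\bm v\coloneqq\frac{1-\beta}{\beta}\bigl(\nabla f(\bm x^{t-2})-\nabla f(\bm x)\bigr),\qquad
\bm z_i\coloneqq r_i^t\nabla f_i(\bm x;\xi_i^t)-p\nabla f_i(\bm x).
\]
By smoothness, $\|\bm v\|^2\le(L\eta/\beta)^2\|\bm m^{t-1}\|^2=\|\bm m^{t-1}\|^2/90$.
Given $\gF_{t-1}$, only $\bm z$ is random, its entries are independent and centered, and
\[
\frac1G\sum_i\E\bigl[\|\bm z_i\|^2\mid\gF_{t-1}\bigr]
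\le p\sigma^2+\frac{p(1-p)}{G}\sum_i\|\nabla f_i(\bm x)\|^2
\le p\bigl(\omega^2+(1-p)(1+B^2)\|\nabla f(\bm x)\|^2\bigr).
\]
Apply \eqref{eq:noise} conditionally, then the convexity of $Q$, then \eqref{eq:bias}. Since $\alpha^2p=\alpha\beta$, we get
\[
E_t\le(1-\beta)E_{t-1}+\beta\Bigl(\frac{M_{t-1}}{90}+4c\delta(\zeta^2+B^2g_t)+\alpha\nu\bigl(\omega^2+(1-p)(1+B^2)g_t\bigr)\Bigr).
\]
This implies \eqref{eq:rec}. Indeed, $\alpha\nu\omega^2\le2\alpha V+2c\delta\zeta^2$, and the coefficient of $g_t$ in the large parentheses is at most
\[
6c\delta B^2+\alpha(1-p)\Bigl(\frac{1+B^2}{G}+2c\delta\Bigr)
\le\frac{60c\delta B^2+\alpha\Gamma\,(1-60c\delta B^2)}{10}\le\frac1{10}.
\]

In the first round, $\bm e^1$ is $\bm h(\bm x^0)$ plus independent centered noise of variance at most $\sigma^2$ per client.
By \eqref{eq:bias} and \eqref{eq:noise}, $E_1\le4c\delta(\zeta^2+B^2g_1)+\nu\sigma^2$.
Here $\nu\sigma^2\le2\sigma_0^2$ and $4c\delta B^2\le1/15$.
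Finally, $g_1\le2LF^0$, because $f^*\le f(\bm x^0-\nabla f(\bm x^0)/L)\le f(\bm x^0)-g_1/(2L)$.
\end{proof}

\subsection{Final Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unroll \eqref{eq:rec} and sum over $t$. Since $\sum_{k=0}^{T-1}(1-\beta)^k\le\min\{T,1/\beta\}$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^TE_t\le\min\Bigl\{T,\frac1\beta\Bigr\}E_1+\sum_{t=1}^T\Bigl(\frac{M_t}{90}+\frac{g_t}{10}+6c\delta\zeta^2+2\alpha V\Bigr).
\end{equation}
The first term on the right is at most $4c\delta\zeta^2T+(\frac2{15}LF^0+2\sigma_0^2)/\beta$.
Insert \eqref{eq:sum} into Lemma~\ref{lem:descent}.
The left side absorbs the terms $M_t$ and retains $\frac45\sum_tg_t$.
Using $2F^0/\eta=2\sqrt{90}LF^0/\beta$ and $2\sqrt{90}+\frac4{15}<20$, we obtain
\begin{equation}\label{eq:master}
\frac1T\sum_{t=1}^Tg_t\le25\,c\delta\zeta^2+5\alpha V+\frac{25(LF^0+\sigma_0^2)}{\alpha pT}.
\end{equation}
It remains to substitute $\alpha=\min\{1/\bar\Gamma,\sqrt{90R'/(pTV')}\}$.
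If $V=0$, then $\alpha=1/\bar\Gamma$ and we are done.
Otherwise, comparing coefficients shows $2R\le R'\le8R$ and $20V\le V'\le60V$, so
\begin{equation}\label{eq:alpha}
\alpha\le6\sqrt{\frac{R}{pTV}},\qquad\frac1\alpha\le\max\Biggl\{\bar\Gamma,\sqrt{\frac{pTV}{R}}\Biggr\}.
\end{equation}
Since $LF^0+\sigma_0^2\le R$, these bounds turn \eqref{eq:master} into \eqref{eq:main}.
\end{proof}

\section{The Role of the First Round}\label{app:init}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
We bound the two additional terms in \eqref{eq:extra}.

(i) Let $K=\sigma_0^2/(LF^0)$.
Since $\sigma^2/G\le KLF^0$, the first is at most $\sqrt K$ times the second term of $\Psi_T$.
The second is $K$ times the last term of $\Psi_T$.

(ii) Here $c\delta\ge1/n\ge1/(2G)$, so $\sigma^2/G\le2c\delta\sigma^2$.
The first additional term is therefore at most $\sqrt2\,\Psi_T$, and hence $\sqrt{RV/(pT)}=\gO(\Psi_T)$.
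The second is at most $\sqrt{RV/(pT)}$, because $\bar\Gamma\le\sqrt{pT}$ and $\sigma_0^2\le\min\{R,V\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Here $\omega=\sigma$ and $R=V=\sigma_0^2=\sigma^2/G$.
By \eqref{eq:alpha} and $pT\ge\bar\Gamma\ge1$, we have $\beta T\ge1$.
Hence $N\coloneqq\lceil1/(4\beta)\rceil\le\lceil T/4\rceil\le T-1$.

Since $\delta=0$, the aggregator returns the mean.
Thus $\E|m^1|^2=\sigma^2/G$ and $\E[m^{t+1}\mid\gF_t]=(1-\beta)m^t+\beta x^t$ for $t\ge1$.
It follows that $\E[m^t\mid\gF_1]=a_tm^1$ and $\E[x^t\mid\gF_1]=-y_tm^1$, where
\[
a_1=1,\qquad y_t=\eta(a_1+\dots+a_t),\qquad a_{t+1}=a_t-\beta(a_t+y_t).
\]
We claim that $\frac12\le1-2\beta(t-1)\le a_t\le1$ for $1\le t\le N$.
The first inequality follows from the choice of $N$.
If the others hold up to some $t<N$, then $0\le y_t\le\eta t\le1$, so $0\le a_t-a_{t+1}\le2\beta$, and they hold at $t+1$.

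Therefore $y_t\ge\eta t/2$ for $t\le N$. By Jensen's inequality and $\eta=\beta/\sqrt{90}$,
\[
\frac1T\sum_{t=0}^{T-1}\E|x^t|^2\ge\frac{\sigma^2}{GT}\sum_{t=1}^Ny_t^2\ge\frac{\sigma^2\eta^2N^3}{12\,GT}=\Omega\Bigl(\frac{\sigma^2}{G\alpha pT}\Bigr).
\]
To finish, use $f'(x)=x$ and $1/\alpha\ge\max\{\bar\Gamma,\sqrt{pT}/6\}$, which follows from \eqref{eq:params} and \eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cold}]
The case $\eta=0$ is again trivial, and otherwise \eqref{eq:params} holds.
Put $\bm x^{-1}\coloneqq\bm x^0$ and $\bm m^0\coloneqq0$.
Then $\bm e^0=-\nabla f(\bm x^0)\bm 1$, so $E_0=g_1\le2LF^0$, and the proof of \eqref{eq:rec} applies at $t=1$ as well.
Hence \eqref{eq:sum} holds with its first term on the right replaced by $2LF^0/\beta$, and Lemma~\ref{lem:descent} gives
\[
\frac1T\sum_{t=1}^Tg_t\le15\,c\delta\zeta^2+5\alpha V+\frac{29LF^0}{\alpha pT}
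\le15\,c\delta\zeta^2+34\sqrt{\frac{LF^0V}{pT}}+\frac{29\,\bar\Gamma LF^0}{pT}.
\]
This is $\gO(\Psi_T)$ because $LF^0V\le LF^0\omega^2/G+c\delta\sigma^2R$.
\end{proof}

\end{document}
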